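\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\risk}{\mathfrak M_n}
\newcommand{\ind}{\mathbf 1}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Identification and Minimax Rates for the\\ Survival Odds Ratio in Matched Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proportional odds model with an unspecified function of time and covariates, for $n$ exactly matched sets of size $m$ under conditionally independent censoring. In this design pairs suffice to estimate a hazard ratio at the root-$n$ rate. We show that the survival odds ratio is not identified for any $m$, even under positivity. When hazards are bounded its minimax rate is $(\log n)^{-m}$, and when failure hazards are also bounded below the rate is $n^{-m/(2m+1)}$. If the two arms of each set share a censoring distribution, the odds ratio is identified under positivity if and only if each arm has at least two members.
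\end{abstract}

\section{Introduction}

The survival odds ratio is a natural candidate to replace the hazard ratio, whose causal meaning has been questioned \citep{hernan}. Inference for it is well understood when covariates enter the proportional odds model linearly \citep{bennett,cheng,murphy,yang}. \citet{rava} removed all restrictions on the role of the covariates and studied the efficient score, with robust estimation as the eventual aim. Their score requires estimates of both the baseline odds and the censoring distribution as functions of the covariates.

For the hazard ratio, both of these can be avoided by design. If subjects are matched on their covariates, the stratified partial likelihood eliminates the baseline hazard and the censoring distribution of every matched set, and pairs are enough for root-$n$ inference \citep{holt,chamberlain85}. The shared covariates need not even be measured, as in studies of twins or of paired organs. Without censoring the odds ratio has the same property, through conditional likelihood or the Mantel--Haenszel method \citep{liu}. For censored data, available methods for transformation models with set-specific baselines restrict the dependence of censoring on the set \citep{lee}, or recover regression coefficients up to scale \citep{khan}, which for a single treatment gives only the sign.

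This paper determines what matching can achieve for the survival odds ratio under censoring. For $n$ sets of fixed size $m$ the answer is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Assumption on each set & Hazard ratio & Survival odds ratio\\
\hline
bounded cumulative hazards (positivity) & $n^{-1/2}$ & not identified\\
bounded hazards & $n^{-1/2}$ & $(\log n)^{-m}$\\
bounded hazards, failure hazard bounded below & $n^{-1/2}$ & $n^{-m/(2m+1)}$\\
\hline
\end{tabular}
\end{center}
The rates in the last column are minimax, and we construct an estimator that attains them. We also find two designs that restore the parametric rate. If censoring does not depend on treatment within a set, then $2{:}2$ matching does so, although no $1{:}M$ matching identifies the parameter. If it may depend on treatment, sets of size of order $\log n$ are necessary and sufficient.

The problem is one of incidental parameters \citep{neyman}. The closest negative result that we know is that of \citet{chamberlain10} for binary panels with two periods, where the logistic link is the one that permits root-$n$ estimation; \citet{davezies} showed that a third period admits further links. Here the logistic link itself fails, for every fixed set size. \citet{bonhomme} gave a general approach to moment conditions that are free of incidental parameters, and \citet{dhaene} proposed approximate ones for models where exact ones do not exist. Our estimating equation is approximate in their sense. It gives most weight to short durations, an idea used for mixed proportional hazards by \citet{ridder}. Our lower bounds use the standard comparison of two mixtures built from a signed measure \citep{lepski,tsybakov}; the main work is the construction of that measure.

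\subsection{Model and notation}

Each matched set has $m_0\ge1$ controls and $m_1\ge1$ treated subjects, who share a covariate value $Z$. Let $m=m_0+m_1$ and $m_*=\min(m_0,m_1)$. Subject $j$ has treatment $a_j\in\{0,1\}$, failure time $T_j$ and censoring time $C_j$, and the $2m$ times are independent given $Z$. Follow-up ends at time $1$, so that we record $X_j=\min(T_j,C_j,1)$ and $\delta_j=\ind\{X_j=T_j\}$.

The model of \citet{rava} is $\logit S(t\mid a,Z)=\beta a-G(t,Z)$ with $G$ unspecified. Put $\theta=e^\beta$, $R=e^G$ and $r=\partial_tR$, where $R$ is absolutely continuous and nondecreasing in $t$ and starts at zero. With $Z$ suppressed, arm $a$ has survival and hazard functions
\begin{equation}\label{model}
S_a(t)=\frac{\theta^a}{\theta^a+R(t)},\qquad \lambda_a(t)=\frac{r(t)}{\theta^a+R(t)}.
\end{equation}
Its censoring time has survival function $K_a$ and hazard $\gamma_a$.

As in the stratified Cox model, $Z$ serves only to define the sets. Each set has its own nuisance parameter $\eta=(R,K_0,K_1)$, and $\eta_1,\dots,\eta_n$ are unobserved independent draws from an unknown distribution $Q$. We write $P_{\theta,\eta}$ for the law of $(X_j,\delta_j)_{j\le m}$ given $\eta$. For a signed measure $H$ we put $P_{\theta,H}=\int P_{\theta,\eta}\,dH(\eta)$ and denote its total variation by $\|H\|$. The data are thus $n$ independent observations from $P_{\theta,Q}$.

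Fix $B>0$ and $0<\kappa\le B/4$. With $\|\cdot\|_p$ the norm of $L^p[0,1]$, define for $p\in\{1,\infty\}$
\[
\cE_p=\{\eta:\ \|r\|_p,\ \|\gamma_0\|_p,\ \|\gamma_1\|_p\le B\},\qquad
\cE_p^+=\{\eta\in\cE_p:\ r\ge\kappa\}.
\]
The class $\cE_1$ expresses the usual positivity condition: every subject reaches the end of follow-up with probability bounded away from zero. Let $\cQ_p$ be the set of distributions on $\cE_p$ with $E_QR(1)\ge\kappa$, so that failures do occur. Let $\cQ_p^+\subset\cQ_p$ be the set of distributions on $\cE_p^+$. We say that $\eta$ has \emph{equal censoring} if $K_0=K_1$, and write $\cQ_p^=$ for the members of $\cQ_p$ carried by such $\eta$. The minimax risk over a class $\cQ$ is
\[
\risk(\cQ)=\inf_{\hat\beta}\ \sup_{|\beta|\le B,\ Q\in\cQ}E|\hat\beta-\beta|.
\]
Estimators of $\theta$ are truncated to $[e^{-B},e^B]$, and $\hat\beta=\log\hat\theta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

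\section{Identification and minimax rates}

Among subjects who survive to time $t$, model \eqref{model} holds again, with the attenuated odds ratio $\{\theta+R(t)\}/\{1+R(t)\}$. An early increment of $R$ that left no trace in the data would therefore look like a smaller treatment effect. Our first lemma rests on the fact that censoring which varies between sets can conceal such an increment from $m$ subjects. Call $\eta$ \emph{dormant until $b$} if $r,\gamma_0,\gamma_1$ vanish on $[0,b]$.

\begin{lemma}\label{key}
Let $\theta\ne1$, $p\in\{1,\infty\}$ and $0<s\le b\le1$. Put $\sigma=1$ if $p=1$ and $\sigma=s$ if $p=\infty$. There is a constant $C$, depending only on $\theta$ and $B$, with the following property. Let $\theta'$ be obtained by moving $\theta$ a distance $d$ towards $1$, where
\[
q:=(C/\sigma)^m d\le1 .
\]
If $\eta\in\cE_p$ is dormant until $b$, then
\begin{equation}\label{keyeq}
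P_{\theta',\eta}-P_{\theta,\eta}=P_{\theta,H},\qquad \|H\|\le q,
\end{equation}
for a finitely supported signed measure $H$ on the elements of $\cE_p$ that are dormant until $b-s$.

If $m_*=1$ and $\eta$ has equal censoring, the same holds with $H$ carried by elements with equal censoring and with $q:=C'\sigma^{-(3m+1)}d$, where $C'$ depends on $\theta$, $B$ and $m$.
\end{lemma}

The second lemma limits how much can be concealed. A \emph{pattern} $\pi$ of length $|\pi|=\ell$ consists of distinct subjects $j_1,\dots,j_\ell$ and marks $e_1,\dots,e_\ell\in\{0,1\}$ with $e_1=e_\ell=1$. It \emph{occurs at time $t$} if
\[
X_{j_1}<\dots<X_{j_\ell}=t,\qquad \delta_{j_i}=e_i\ \ (i\le\ell),\qquad X_j>X_{j_1}\ \ (j\ne j_1).
\]
Let $\nu_\pi(t)$ be the subdensity of this time under $P_{\theta,\eta}$. For $a=0,1$, fix a pattern $\pi_a$ of length one whose subject is in arm $a$.

\begin{lemma}\label{approx}
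There are polynomials $c_\pi(\theta)$ in $\theta$ and $1/\theta$, determined by $(m_0,m_1)$, and a constant $C=C(m,B)$ such that, for $|\beta|\le B$, $\eta\in\cE_\infty$ and almost every $t$,
\[
\Big|\theta\nu_{\pi_1}(t)-\nu_{\pi_0}(t)-\sum_{|\pi|\ge2}c_\pi(\theta)\nu_\pi(t)\Big|
\le C\,r(t)\int_0^tr(u)(t-u)^{m-1}du .
\]
\end{lemma}

The coefficients solve a triangular system described in Appendix A. All proofs are given in Appendix B.

Lemma \ref{key} can be applied again to the support of $H$, on an earlier interval of time. For $p=1$ its bound does not depend on the length of the interval. The process can therefore be continued indefinitely, and it produces two probability mixtures that agree exactly.

\begin{theorem}[Identification]\label{ident}
Fix $m_0,m_1\ge1$.
\begin{enumerate}
\item[(a)] For every $\beta\ne0$ there is $c>0$ with the following property. Let $\eta_0\in\cE_1^+$ and $0<\epsilon\le1/2$, and let $\beta'=\log\theta'$ lie between $0$ and $\beta$ with $|\beta'-\beta|\le c\epsilon$. Then there are $Q,Q'\in\cQ_1^+$, each giving $\eta_0$ probability at least $1-\epsilon$, such that
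\[
P_{\theta,Q}=P_{\theta',Q'}.
\]
\item[(b)] If $m_*=1$ and $\eta_0$ has equal censoring, then (a) holds with $Q,Q'\in\cQ_1^+\cap\cQ_1^=$.
\item[(c)] If $m_*\ge2$, then $\beta$ is identified over $\cQ_1^=$ and $\risk(\cQ_1^=)\le Cn^{-1/2}$.
\end{enumerate}
\end{theorem}

The estimator in (c) is a ratio of counts. Designate two subjects in each arm. The numerator counts the sets in which the first control is seen to fail while both treated subjects are at risk. The denominator is the same count with the arms exchanged.

When hazards are bounded, Lemma \ref{approx} provides an estimator for any design. For $h>0$, give a set the score $e^{-ht}$ if $\pi$ occurs in it at time $t$, and zero if $\pi$ does not occur. Let $\hat\mu_\pi$ be the average score over the $n$ sets. Define $\hat\theta_h$ as the smallest minimizer of $|\hat U|$ over $[e^{-B},e^B]$, where
\begin{equation}\label{est}
\hat U(\vartheta)=\vartheta\hat\mu_{\pi_1}-\hat\mu_{\pi_0}-\sum_{|\pi|\ge2}c_\pi(\vartheta)\hat\mu_\pi .
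\end{equation}
For pairs, the root of \eqref{est} is
\begin{equation}\label{pairs}
\frac{\hat\mu_{\pi_0}-\hat\mu_{\rm both}/2}{\hat\mu_{\pi_1}-\hat\mu_{\rm both}/2},
\end{equation}
where $\hat\mu_{\rm both}$ is the average of $\delta_1\delta_2e^{-h\max(X_1,X_2)}$.

\begin{theorem}[Minimax rates]\label{rates}
Fix $m_0,m_1\ge1$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] $\risk(\cQ_\infty)\asymp(\log n)^{-m}$, and $\hat\theta_h$ attains this rate with $h=(\log n)/2$;
\item[(b)] $\risk(\cQ_\infty^+)\asymp n^{-m/(2m+1)}$, and $\hat\theta_h$ attains this rate with $h=n^{1/(2m+1)}$;
\item[(c)] if $m_*=1$, then $\risk(\cQ_\infty^=)\ge c(\log n)^{-(3m+1)}$.
\end{enumerate}
\end{theorem}

The rates in (a) and (b) depend on the size of a set but not on its division between the arms. Finally, we let the sets grow with $n$.

\begin{theorem}[Growing sets]\label{grow}
There are constants $c,C$, depending only on $B$ and $\kappa$, such that for $n\ge2$:
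\begin{enumerate}
\item[(a)] if $m\le\log n$, then $\risk(\cQ_\infty)\ge(cm/\log n)^m$;
\item[(b)] if $C\log n\le m_*\le n$, then $\risk(\cQ_1)\le C(nm_*)^{-1/2}$.
\end{enumerate}
\end{theorem}

If $m=o(\log n)$, the bound in (a) is $n^{-o(1)}$, so that no polynomial rate is possible.

\section{Final remarks}

Theorem \ref{ident} shows that the proportional odds model has no counterpart of the stratified partial likelihood. For a fixed set size, no procedure can eliminate both the baseline odds and the censoring distributions under positivity alone. This holds although matching has removed confounding exactly. The dependence of the score of \citet{rava} on the censoring distribution thus reflects a real obstacle, and an analysis of matched data has to bring further information about $R$ or $K_a$.

One such piece of information is that treatment does not affect censoring. Its value depends on the design. With two subjects in each arm it gives a root-$n$ estimator that needs no nuisance estimates. With a single treated subject, no fixed number of controls gives more than a logarithmic rate over $\cQ_\infty^=$.

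Two questions are left open. For $m_*=1$, Theorem \ref{rates} places the exponent of $1/\log n$ under equal censoring between $m$ and $3m+1$ without determining it. Theorem \ref{grow} gives the order of the critical set size but not its constant.

\section*{Appendix}

\subsection*{Appendix A. Formulas}

\paragraph{Signed laws.}
One subject takes values in $\{(0,1)\times\{0,1\}\}\cup\{(1,0)\}$. Densities refer to Lebesgue measure on the two intervals and a unit mass at $(1,0)$. For absolutely continuous $y$ and integrable $\lambda$, let $\phi(y,\lambda)$ be the signed measure with density
\[
y(t)\lambda(t)\ \text{ at }(t,1),\qquad -y'(t)-y(t)\lambda(t)\ \text{ at }(t,0),\qquad y(1)\ \text{ at }(1,0).
\]
It is a linear function of the pair $(y,y\lambda)$. For $y=(y_0,y_1)$ and $\lambda=(\lambda_0,\lambda_1)$ put
\[
\Phi(y,\lambda)=\phi(y_0,\lambda_0)^{\otimes m_0}\otimes\phi(y_1,\lambda_1)^{\otimes m_1}.
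\]
Let $S_a,\lambda_a$ be given by \eqref{model} with parameters $(\vartheta,R)$. For \emph{any} absolutely continuous pair $K=(K_0,K_1)$ define $P_\vartheta(R,K)=\Phi\{(K_0S_0,K_1S_1),\lambda\}$. This equals $P_{\vartheta,\eta}$ when the $K_a$ are survival functions. Finally, for $k=(k_0,k_1)$, let
\[
F_\vartheta(R,k)=P_\vartheta\{R,\ k(1+R)^2(\vartheta+R)^2\}.
\]
In this parametrization the pairs $(y_a,y_a\lambda_a)$ are
\begin{equation}\label{poly}
k_0(\vartheta+R)^2\,(1+R,\ r)\quad\text{and}\quad \vartheta k_1(1+R)^2\,(\vartheta+R,\ r).
\end{equation}
Hence $F$ is a polynomial of degree at most $2m$ in $\vartheta$, and of degree at most $4m$ along any line in $(R,k)$.

We use the submultiplicative norm $|f|_p=\|f\|_\infty+\|f'\|_p$ for absolutely continuous functions, and the larger of the two norms for pairs.

\paragraph{Patterns and words.}
In this paragraph and in the proof of Lemma \ref{approx}, $K_j$ denotes the censoring survival function of subject $j$. Put $g_j=-K_j'$ and $\theta_j=\theta^{a_j}$ for $1\le j\le m$, and $g_0=r$. Then
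\begin{align}\label{nu}
\nu_\pi(t)=\int&\prod_{i:e_i=1}\frac{\theta_{j_i}r(u_i)K_{j_i}(u_i)}{\{\theta_{j_i}+R(u_i)\}^2}
\prod_{i:e_i=0}\frac{\theta_{j_i}g_{j_i}(u_i)}{\theta_{j_i}+R(u_i)}
\prod_{j\notin\pi}\frac{\theta_jK_j(u_1)}{\theta_j+R(u_1)}\ du_1\cdots du_{\ell-1},
\end{align}
where the integral is over $0<u_1<\dots<u_\ell=t$ and is absent if $\ell=1$.

A \emph{word} is a sequence $w=(w_1,\dots,w_\ell)$ in $\{0,\dots,m\}$ with $w_1=w_\ell=0$ whose nonzero letters are distinct. With the same range of integration, put
\[
I_w(t)=\int\prod_{i\le\ell}g_{w_i}(u_i)\prod_{1\le j\le m,\ j\notin w}K_j(u_1)\ du_1\cdots du_{\ell-1}.
\]
The word $w(\pi)$ of a pattern has $i$th letter $0$ if $e_i=1$ and $j_i$ if $e_i=0$. Write $\equiv$ for equality up to a term of the size allowed in Lemma \ref{approx}. The proof of that lemma gives
\begin{equation}\label{tri}
\nu_\pi\equiv\Big(\prod_{i:e_i=1}\theta_{j_i}^{-1}\Big)I_{w(\pi)}+\sum_{|\pi|<|w|\le m}\alpha_{\pi,w}(\theta)I_w ,
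\end{equation}
and the $c_\pi$ are found by back substitution.

For pairs the only words involved are $(0)$ and $(0,0)$. We have $\nu_{\pi_0}\equiv I_{(0)}-(2+1/\theta)I_{(0,0)}$ and $\theta\nu_{\pi_1}\equiv I_{(0)}-(1+2/\theta)I_{(0,0)}$. Each of the two patterns of length two has $\nu_\pi\equiv I_{(0,0)}/\theta$. Taking $c_\pi=(\theta-1)/2$ for both gives \eqref{pairs}.

\subsection*{Appendix B. Proofs of the main results}

The proofs use Lemmas \ref{cheb}--\ref{iter} of Appendix C. Throughout, $\Delta(\eta)=P_{\theta',\eta}-P_{\theta,\eta}$, and $\eta^s$ is obtained from $\eta$ by setting $r,\gamma_0,\gamma_1$ to zero on $[0,s]$.

\begin{proof}[Proof of Lemma \ref{key}]
For a signed law $\mu$, let $\cost(\mu)$ be the infimum of $\|H\|$ over all representations $\mu=P_{\theta,H}$ with $H$ finitely supported on elements of $\cE_p$ dormant until $b-s$. This is a norm on the space where it is finite, so Lemma \ref{cheb} applies to it.

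Call a function \emph{tame} if it is constant on $[0,b-s]$ and its norm $|\cdot|_p$ is bounded in terms of $\theta$ and $B$ alone. Products of tame functions are tame, as are reciprocals of those bounded away from zero. By Lemma \ref{fixed}(i),
\begin{equation}\label{base}
\cost\{\Phi(y,\lambda)\}\le C^m\quad\text{if $y$ and $R$ are tame and $\lambda$ is the hazard pair of $(\theta,R)$}.
\end{equation}
Let
\[
\Theta=\Big\{\frac{\theta+\varepsilon}{1+\varepsilon}:\ 0\le\varepsilon\le\frac{\sigma}{3m}\Big\}.
\]
This interval extends from $\theta$ towards $1$ and has length at least $|\theta-1|\sigma/(6m)$.

\medskip\noindent\emph{Step 1: concealing an increment.}
We show that, if $R$ and $K$ are tame and constant on $[0,b]$, then
\begin{equation}\label{step1}
\cost\{P_\vartheta(R,K)\}\le C^m\sigma^{1-m}\qquad(\vartheta\in\Theta).
\end{equation}
Divide $[b-s,b]$ into $2m+1$ equal intervals, and call the first, third, and so on $J_0,\dots,J_m$. Let $v$ be the continuous function that equals $u_l=l\sigma/m$ on $J_l$, is linear between these intervals, and is constant before $b-s$ and after $b$. Then $|v|_p\le4$. Put
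\[
\omega_l=\prod_{i\ne l}(u_l-u_i)^{-1},\qquad\text{so that}\qquad
\sum_{l=0}^m|\omega_l|=\frac{(2m/\sigma)^m}{m!}\le(2e/\sigma)^m.
\]
For any $y$ and $\lambda$, the map $z\mapsto\Phi\{(z-v)y,\lambda\}$ is a polynomial of degree at most $m$ in which $z^m$ has coefficient $\Phi(y,\lambda)$. Lagrange interpolation gives
\begin{equation}\label{lagr}
\Phi(y,\lambda)=\sum_{l=0}^m\omega_l\,\Phi\{(u_l-v)y,\lambda\}.
\end{equation}
Since $u_l-v$ vanishes on $J_l$, the $l$th term does not depend on the values of $\lambda$ there.

Now write $P_\vartheta(R,K)=\Phi(y,\lambda)$ and $\vartheta=(\theta+\varepsilon)/(1+\varepsilon)$. Let $U_l$ be the uniform distribution function on $J_l$. Both $\varepsilon U_l$ and
\[
R^l=\varepsilon U_l+(1+\varepsilon)R
\]
are tame, because $\|\varepsilon U_l'\|_p\le1$. Let $\lambda^l$ and $\bar\lambda^l$ be the hazard pairs of $(\theta,R^l)$ and $(\theta,\varepsilon U_l)$. After $J_l$,
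\[
\lambda^l_a=\frac{(1+\varepsilon)r}{\theta^a+\varepsilon+(1+\varepsilon)R}=\frac{r}{\vartheta^a+R}=\lambda_a ,
\]
and before $J_l$ both hazards vanish. Thus $\lambda^l=\lambda$ and $\bar\lambda^l=0$ outside $J_l$. Applying \eqref{lagr} to $\lambda$ and to $0$, we obtain
\[
\Phi(y,\lambda)-\Phi(y,0)=\sum_l\omega_lD_l(u_l),\qquad
D_l(z)=\Phi\{(z-v)y,\lambda^l\}-\Phi\{(z-v)y,\bar\lambda^l\}.
\]
By \eqref{base}, $\cost\{D_l(z)\}\le C^m$ for $z\in[0,1]$. Moreover $D_l(\sigma)=0$, because $\lambda^l=\bar\lambda^l$ on $[0,b]$ and $\sigma-v=0$ on $[b,1]$. Lemma \ref{cheb}(i) therefore gives $\cost\{D_l(u_l)\}\le C^m\sigma$. As $\cost\{\Phi(y,0)\}\le C^m$ by \eqref{base}, this proves \eqref{step1}.

\medskip\noindent\emph{Step 2: a small change in $\theta$.}
If the constant in the definition of $q$ is large enough, then $q\le1$ implies $\theta'\in\Theta$ and $d\le1$. Write $P_{\theta,\eta}=F_\theta(R,k)$ and $P_{\theta',\eta}=F_{\theta'}(R,\tilde k)$. The functions $k$, $\tilde k$ and $(\tilde k-k)/d$ are tame and constant on $[0,b]$. Apply Lemma \ref{cheb}(i) to $\vartheta\mapsto F_\vartheta(R,\tilde k)$ on $\Theta$, using \eqref{step1}, and to $z\mapsto F_\theta\{R,k+z(\tilde k-k)/d\}$ on $[0,1]$, using \eqref{base}. This gives
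\[
\cost\{F_{\theta'}(R,\tilde k)-F_\theta(R,\tilde k)\}\le C^m\sigma^{-m}d,\qquad
\cost\{F_\theta(R,\tilde k)-F_\theta(R,k)\}\le C^md .
\]
Adding the two bounds and enlarging $C$ proves \eqref{keyeq}.

\medskip\noindent\emph{Step 3: equal censoring.}
Now allow only elements with equal censoring in the definition of the cost, and let constants depend on $m$. Lemma \ref{fixed}(i) still bounds the cost of $P_\theta(R,K)$ for tame $R$ and tame $K=K_0=K_1$. Step 2 treats the two components of $k$ alike. It is therefore enough to prove, in place of \eqref{step1}, that
\begin{equation}\label{step3}
\cost\{P_\vartheta(R,K)\}\le C\sigma^{-3m}\qquad(\vartheta\in\Theta).
\end{equation}
We may assume $m_1=1$. Indeed, exchanging the arms replaces $(\theta,\vartheta,\varepsilon,R)$ by $(1/\theta,1/\vartheta,\varepsilon/\theta,R/\vartheta)$, which affects only constants.

Let $S_a$ and $S_a^l$ be the survival functions of $(\vartheta,R)$ and $(\theta,R^l)$. Both equal $1$ before $J_l$, and $S_a^l=(\theta/\vartheta)^aS_a/(1+\varepsilon)$ after $J_l$. Use the tame function $K^l=(u_l-v)KS_0/S_0^l$ in both arms. Then
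\[
K^lS_0^l=(u_l-v)KS_0,\qquad
\frac\vartheta\theta K^lS_1^l=(u_l-v)KS_1+\Big(\frac\vartheta\theta-1\Big)K(0)(u_l-v)_+ .
\]
The last term is supported before $J_l$, where $\lambda^l_1=0$. The law is linear in the factor of the single treated subject, so \eqref{lagr} yields
\begin{equation}\label{extra}
\frac\vartheta\theta\sum_l\omega_lP_\theta(R^l,K^l)=P_\vartheta(R,K)+\Big(\frac\vartheta\theta-1\Big)V(K),
\end{equation}
where
\[
V(K)=K(0)\sum_l\omega_l\,\phi\{(u_l-v)KS_0,\lambda_0\}^{\otimes(m-1)}\otimes\phi\{(u_l-v)_+,0\}.
\]
The left side of \eqref{extra} has cost at most $C\sigma^{-m}$. The map $V$ is a homogeneous polynomial of degree $m$ in $K$, and it does not depend on $\vartheta$.

Replace $K$ by $K(\vartheta+R)^2$ in \eqref{extra}. By \eqref{poly}, the first term on the right becomes a polynomial of degree at most $2m$ in $\vartheta$. The whole right side then has degree at most $2m+1$, and $\vartheta^{2m+1}$ has coefficient $V(K)/\theta$. Lemma \ref{cheb}(ii) on $\Theta$ gives $\cost\{V(K)\}\le C\sigma^{-(3m+1)}$. Returning to \eqref{extra} and using $|\vartheta/\theta-1|\le C\sigma$ proves \eqref{step3}.
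\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
Put $\rho(t)=r(t)\int_0^tr(u)(t-u)^{m-1}du$. Since $g_j\le B$ for $0\le j\le m$, a word of length $\ell>m$ satisfies $I_w\le B^{\ell-2}\rho$. Also
\begin{equation}\label{rem}
r(t)R(t)^m=m\,r(t)\int_0^tr(u)\{R(t)-R(u)\}^{m-1}du\le C\rho(t).
\end{equation}

In \eqref{nu}, expand the rational function of $R(u_1),\dots,R(u_\ell)$ at zero to total degree $m-1$. The remainder is $O\{R(t)^m\}$. Since $e_\ell=1$, it contributes $O\{\rho(t)\}$ by \eqref{rem}.

In each monomial write $R(u_i)=\int_0^{u_i}r$, and split the integral according to the order of its variables. On each piece the smallest variable $u_*$ carries a factor $r$, as does the largest, which is $t$. Each subject $j$ contributes either one factor $g_j$, or one factor $K_j(u)$ with $u_*\le u\le t$. Replace the latter by $K_j(u_*)-\int_{u_*}^ug_j$, expand, and split by order again.

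The result is a finite linear combination of the $I_w$, with coefficients that are polynomials in $1/\theta$. The only term in which no variable has been added is the first term of \eqref{tri}. Words longer than $m$ are absorbed in the error. This proves \eqref{tri}.

Every word $w$ with $|w|\le m$ is the word of some pattern, since its zeros can be assigned to distinct subjects that are not among its letters. By \eqref{tri} and descending induction on $|w|$, each such $I_w$ is, up to $O(\rho)$, a combination of the $\nu_\pi$ with $|\pi|\ge|w|$. The coefficients are polynomials in $\theta$ and $1/\theta$. Finally, $I_{(0)}$ cancels in $\theta\nu_{\pi_1}-\nu_{\pi_0}$, which leaves only words of length at least two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
(a) Take $p=1$, and let $q=Cd$ be the bound in Lemma \ref{key}, where $d=|\theta'-\theta|>0$. We first remove the requirement that $\eta$ be dormant.

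Fix $\eta\in\cE_1$ and $\vartheta\in\{\theta,\theta'\}$. Write $P_{\vartheta,\eta}=F_\vartheta(R,k)$ and $P_{\vartheta,\eta^s}=F_\vartheta(R^s,k^s)$. The function $R-R^s=R(\cdot\wedge s)$ is nondecreasing, and $\zeta_s=|R-R^s|_1+|k-k^s|_1\to0$ as $s\to0$. If $0<\zeta_s\le1$, Lemma \ref{fixed} applies uniformly along the segment
\[
(R^s,k^s)+z(R-R^s,k-k^s)/\zeta_s,\qquad 0\le z\le1 .
\]
By Lemma \ref{cheb}(i), $P_{\vartheta,\eta}-P_{\vartheta,\eta^s}=P_{\vartheta,H_\vartheta}$ for a finitely supported $H_\vartheta$ on $\cE_1$ with $\|H_\vartheta\|\le C\zeta_s$. If $\zeta_s=0$, take $H_\vartheta=0$.

Let $H$ be given by Lemma \ref{key} for $\eta^s$, with $b=s$. Then
\[
\Delta(\eta)=P_{\theta,\,H+H_{\theta'}-H_\theta}+\int\Delta\,dH_{\theta'} .
\]
For small $s$, depending on $\eta$, we have $\|H+H_{\theta'}-H_\theta\|\le2q$ and $\|H_{\theta'}\|\le1/2$. Substitute this identity repeatedly into its last term. The remainder tends to zero geometrically, so $\Delta(\eta)$ is a countable signed mixture of the laws $P_{\theta,\cdot}$ with total variation at most $4q$. Applying Lemma \ref{fixed}(ii) to each atom, we obtain for every $\eta\in\cE_1$ a countably supported $H_\eta$ on $\cE_1^+$ with
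\[
\Delta(\eta)=P_{\theta,H_\eta},\qquad\|H_\eta\|\le Cd .
\]
It has total mass zero because $\Delta(\eta)$ does. If $c$ is small, then $Cd\le\epsilon$. Lemma \ref{iter} with $L=\infty$ and $H_{l,\eta}=H_\eta$ now gives $Q$ and $Q'$.

(b) Use the last part of Lemma \ref{key}. Every other step in (a) preserves equal censoring.

(c) Let $V_0$ and $V_1$ be the indicators counted in the numerator and the denominator of the estimator. With $K=K_0=K_1$,
\[
E(V_a\mid\eta)=\int_0^1K^3S_{1-a}^2S_a\lambda_a\,dt=\theta^{2-a}\int_0^1\frac{K^3r}{(1+R)^2(\theta+R)^2}\,dt .
\]
Hence $EV_0=\theta EV_1$, and $EV_1\ge c\,E_QR(1)\ge c\kappa$. This identifies $\theta$. The two sample means have variance at most $1/n$, so their truncated ratio has risk $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
\emph{Upper bounds.}
Put $\mu_\pi=E\hat\mu_\pi$, $U=E\hat U$ and $A=\int_0^1e^{-ht}E_Qr(t)\,dt$. By \eqref{nu}, $\nu_{\pi_1}\ge cr$, every pattern has $\nu_\pi\le Cr$, and $\nu_\pi\le CR$ if $|\pi|\ge2$. Therefore
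\[
\mu_{\pi_1}\ge cA,\qquad\mu_\pi\le CA,\qquad\mu_\pi\le CA/h\quad(|\pi|\ge2).
\]
For large $h$ it follows that $U'\ge cA$ on $[e^{-B},e^B]$. By Lemma \ref{approx} and $r(t)\le B$,
\[
|U(\theta)|\le C\int_0^1E_Qr(u)\int_u^\infty e^{-ht}(t-u)^{m-1}dt\,du\le CAh^{-m}.
\]
The scores lie in $[0,1]$, so $\operatorname{var}(\hat\mu_\pi)\le\mu_\pi/n$ and $E\sup|\hat U-U|\le C(A/n)^{1/2}$. Since $|\hat U(\hat\theta_h)|\le|\hat U(\theta)|$,
\[
cA|\hat\theta_h-\theta|\le|U(\hat\theta_h)-U(\theta)|\le2|U(\theta)|+2\sup|\hat U-U| .
\]
Thus
\[
E|\hat\theta_h-\theta|\le C\{h^{-m}+(nA)^{-1/2}\}.
\]
On $\cQ_\infty$ we have $A\ge\kappa e^{-h}$, and on $\cQ_\infty^+$ we have $A\ge\kappa/(2h)$ for $h\ge1$. The stated choices of $h$ give the upper bounds in (a) and (b).

\medskip\noindent\emph{Lower bounds in (a) and (c).}
We use Le Cam's inequality \citep[Chapter 2]{tsybakov}: if the laws of the sample under $(\beta,Q)$ and $(\beta',Q')$ differ by at most $1/2$ on every event, then the minimax risk is at least $|\beta-\beta'|/4$.

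Take $\theta=e^B$, an integer $L\ge1$, $s=1/(2L)$ and $q=n^{-1/L}/2$. Let $d$ correspond to $q$ in Lemma \ref{key} with $p=\infty$. Let $\eta_0$ have $R(t)=B(t-1/2)_+$ and $K_0=K_1=1$. In Lemma \ref{iter}, take $H_{l,\eta}$ from Lemma \ref{key} with $b=(L-l)s$. This is legitimate because, by induction, $Q_l$ is carried by elements dormant until $(L-l)s$.

The resulting $Q$ and $Q'$ give $\eta_0$ probability at least $1/2$. They therefore satisfy $ER(1)\ge B/4\ge\kappa$ and belong to $\cQ_\infty$. Only the last term of \eqref{tele} remains, so the laws of one set differ by at most $q^L$ on every event. Those of the sample differ by at most $nq^L\le1/2$. Hence
\begin{equation}\label{lower}
\risk(\cQ_\infty)\ge c\,n^{-1/L}(CL)^{-m},
\end{equation}
with $c$ and $C$ depending only on $B$. Taking $L=\lceil\log n\rceil$ completes (a). The same argument with the last part of Lemma \ref{key} gives (c).

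\medskip\noindent\emph{Lower bound in (b).}
Take $\theta=e^B$, $s=n^{-1/(2m+1)}$ and $\theta'=\theta-d$ with $d=c_1s^m$, where $c_1$ is a small constant. For $\eta\in\cE_\infty^+$, apply Lemma \ref{key} to $\eta^s$ with $b=s$, and then Lemma \ref{fixed}(ii) to each atom. This gives $H_\eta$ on $\cE_\infty^+$ with $P_{\theta,H_\eta}=\Delta(\eta^s)$ and $\|H_\eta\|\le Cc_1\le1/2$.

The density of $P_{\vartheta,\eta}$ is a product of $m$ factors of the forms
\[
\frac{\vartheta^arK_a}{(\vartheta^a+R)^2},\qquad
\frac{\vartheta^a\gamma_aK_a}{\vartheta^a+R},\qquad
\frac{\vartheta^aK_a}{\vartheta^a+R},
\]
evaluated at the $X_j$. Its derivative in $\vartheta$ is bounded, and is Lipschitz in the values of $R$ and $K_a$. Passing from $\eta$ to $\eta^s$ changes these values by at most $Bs$, and leaves $r$ and $\gamma_a$ unchanged after $s$. The density of $\Delta(\eta)-\Delta(\eta^s)$ is therefore bounded in absolute value by
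\begin{equation}\label{err}
Cd\,\big(s+\ind\{\textstyle\min_jX_j\le s\}\big).
\end{equation}

Apply Lemma \ref{iter} with $L=\infty$, $H_{l,\eta}=H_\eta$, and $\eta_0$ given by $r=\gamma_0=\gamma_1=B$. Then $Q,Q'\in\cQ_\infty^+$. By \eqref{tele}, the density of $P_{\theta',Q'}-P_{\theta,Q}$ also satisfies the bound \eqref{err}. The density of $P_{\theta,Q}\ge P_{\theta,\eta_0}/2$ is bounded below. The $\chi^2$ divergence for one set is thus at most $Cd^2s=Cc_1^2/n$, and the Kullback--Leibler divergence for the sample is at most $Cc_1^2$. For small $c_1$, the inequalities of Pinsker and Le Cam give $\risk(\cQ_\infty^+)\ge cs^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{grow}]
(a) In \eqref{lower} take $L=\lceil(\log n)/m\rceil$. Then $L\le2(\log n)/m$ and $n^{-1/L}\ge e^{-m}$.

(b) We pool product-limit estimates of the failure odds, using the martingale method of \citet{gill}. Within one set, let $N_a$ count the observed failures in arm $a$ and let $Y_a$ be the number at risk. Put
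\[
W_a(t)=\prod_{u\le t}\Big\{1+\frac{dN_a(u)}{Y_a(u)}\Big\},\qquad
M_a(t)=W_a(t)\exp\Big\{-\int_0^t\ind\{Y_a>0\}\lambda_a\,du\Big\}.
\]
Then $dM_a=M_a(t-)\ind\{Y_a>0\}(dN_a-Y_a\lambda_adt)/Y_a$. A telescoping product shows that $W_a(t-)\le(m_a+1)/\{Y_a(t)+1\}$. Given $\eta$, $M_a$ is therefore a bounded martingale with mean one.

The variable $Y_a(t)$ is binomial with success probability $y=K_a(t)S_a(t)\ge c$, and
\[
E\{(Y_a+1)^{-3}\}\le6E[\{(Y_a+1)(Y_a+2)(Y_a+3)\}^{-1}]\le6\{(m_a+1)y\}^{-3}.
\]
Hence
\[
\operatorname{var}\{M_a(1)\mid\eta\}\le2(m_a+1)^2\int_0^1E\{(Y_a+1)^{-3}\mid\eta\}\lambda_a\,dt\le C/m_a .
\]
Let $O_a=W_a(1)-1$. Since $1/S_a(1)=1+R(1)/\theta^a$, we can write
\[
O_a=R(1)/\theta^a+\{M_a(1)-1\}/S_a(1)+\xi_a ,
\]
where $|\xi_a|\le Cm_a$ and $\xi_a=0$ unless $Y_a(1)=0$. Thus $E\xi_a^2\le Ce^{-cm_a}\le Cn^{-2}$, if the constant in the condition on $m_*$ is large.

Let $\bar O_a$ be the average over the sets. The terms in $R(1)$ cancel in $\bar O_0-\theta\bar O_1$, and $m_*\le n$, so $E|\bar O_0-\theta\bar O_1|\le C(nm_*)^{-1/2}$. For large $n$, $\bar O_1$ has mean at least $c$ and variance at most $C/n$. It falls below $c/2$ with probability at most $C/n\le C(nm_*)^{-1/2}$. The truncated ratio $\bar O_0/\bar O_1$ therefore has the stated risk. For bounded $n$ the claim is trivial.
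\end{proof}

\subsection*{Appendix C. Additional lemmas}

\begin{lemma}\label{cheb}
Let $f$ be a polynomial of degree at most $j$ with values in a normed space, and suppose that $\|f\|\le1$ on an interval $J$. Then
\begin{enumerate}
\item[(i)] $\|f'\|\le2j^2/|J|$ on $J$;
\item[(ii)] the coefficient of degree $j$ has norm at most $(4/|J|)^j$;
\item[(iii)] $\|f\|\le(4|J'|/|J|)^j$ on any interval $J'\supset J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real polynomials these are the inequalities of Markov and Chebyshev \citep{borwein}. The general case follows by composing $f$ with linear functionals of norm one.
\end{proof}

A polynomial whose values on an interval lie in a linear subspace has all its coefficients in that subspace. This justifies using Lemma \ref{cheb} with norms such as the cost, which are finite only on a subspace.

\begin{lemma}\label{fixed}
Let $1/M\le\theta\le M$, let $R$ be nondecreasing with $R(0)=0$, and let $|R|_p,|k|_p\le M$. Then $F_\theta(R,k)=P_{\theta,H}$ for a finitely supported signed measure $H$ on $\cE_p$ with $\|H\|\le C^m$, where $C=C(B,M)$. We can arrange either one of the following:
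\begin{enumerate}
\item[(i)] if $R$ and $k$ are constant on $[0,b]$, then $H$ is carried by elements dormant until $b$;
\item[(ii)] $H$ is carried by $\cE_p^+$.
\end{enumerate}
In both cases, if $k_0=k_1$, then $H$ is carried by elements with equal censoring.
\end{lemma}

\begin{proof}
Suppose first that $\|r\|_p\le B$. Write $F_\theta(R,k)=P_\theta(R,K)$, where $|K|_p\le M'=M'(B,M)$. Put $z_0=\min(B,1)/(6M')$ and
\[
K_a^z(t)=1-z_0\int_0^t(|K_0'|+|K_1'|)\,du+zK_a(t),\qquad0\le z\le z_0 .
\]
This function is nonincreasing, takes values in $[1/2,2]$, and has a derivative of $L^p$ norm at most $B/2$. So $K_a^z/K_a^z(0)$ is a censoring survival function allowed in $\cE_p$, and $P_\theta(R,K^z)$ is a law of the model multiplied by a positive constant of at most $2^m$. It is a polynomial in $z$ of degree at most $m$, in which $z^m$ has coefficient $P_\theta(R,K)$. Lemma \ref{cheb}(ii), with the smallest total variation of a representing measure as the norm, gives $H$ with $\|H\|\le C^m$. This construction leaves $R$ unchanged, and preserves both dormancy and equal censoring.

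For (i), apply this case to $R_x=xR$ for $0\le x\le x_0$, where $x_0=\min\{1/2,B/(2M)\}$. For (ii), apply it on the same range to $R_x(t)=xR(t)+(1-x)Bt/2$, whose derivative is at least $B/4\ge\kappa$. In both cases $\|R_x'\|_p\le B$. By \eqref{poly}, $F_\theta(R_x,k)$ is a polynomial in $x$ of degree at most $3m$, and Lemma \ref{cheb}(iii) extends the bound to $x=1$.
\end{proof}

The last lemma turns signed mixtures into probability mixtures. We write $H^+$ and $H^-$ for the positive and negative parts of $H$.

\begin{lemma}\label{iter}
Let $1\le L\le\infty$ and $q\le1/2$, and let $Q_0$ be the point mass at $\eta_0$. For each $l<L$ and each atom $\eta$ of $Q_l$, let $H_{l,\eta}$ be a countably supported signed measure of total mass zero with $\|H_{l,\eta}\|\le q$, and put $Q_{l+1}=\int H_{l,\eta}^-\,dQ_l(\eta)$. Then $\|Q_l\|\le q^l$, and there are probability measures $Q,Q'$ and a number $\alpha\in[1-q,1]$ such that
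\begin{equation}\label{tele}
P_{\theta',Q'}-P_{\theta,Q}=\alpha\sum_{l<L}\int\{\Delta(\eta)-P_{\theta,H_{l,\eta}}\}\,dQ_l(\eta)+\alpha\int\Delta\,dQ_L ,
\end{equation}
where the last term is absent if $L=\infty$. Both $Q$ and $Q'$ give $\eta_0$ probability at least $1-q$, and are otherwise carried by the atoms of the $H_{l,\eta}$.
\end{lemma}

\begin{proof}
Put $\tilde Q_{l+1}=\int H_{l,\eta}^+\,dQ_l(\eta)$. It has the same mass as $Q_{l+1}$, which is at most $q^{l+1}$ by induction. Let $1/\alpha=\sum_{l\le L}\|Q_l\|\le1/(1-q)$, and set
\[
Q'=\alpha\sum_{l\le L}Q_l,\qquad Q=\alpha Q_0+\alpha\sum_{1\le l\le L}\tilde Q_l .
\]
Then $P_{\theta',Q'}-P_{\theta,Q'}=\alpha\sum_{l\le L}\int\Delta\,dQ_l$, while $Q-Q'=\alpha\sum_{l<L}\int H_{l,\eta}\,dQ_l(\eta)$. Subtracting $P_{\theta,Q-Q'}$ from the first identity gives \eqref{tele}.
\end{proof}

\end{document}
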